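# A short convergence proof for an FR-type algorithm for nonlinear monotone operator equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Abubakar, Muangchoo, Ibrahim, Abubakar and Rano proved that the residuals of their Fletcher–Reeves type projection algorithm have lower limit zero, provided that the operator is monotone, Lipschitz continuous and has a zero in the closed convex constraint set. This note derives their theorem, under the same assumptions and for the same parameters, by summing an inequality that concerns a single iteration. The proof needs no bound on any of the generated sequences, no subsequence and no argument by contradiction. It also shows that the line search terminates, that the whole sequence of residuals tends to zero, and that the algorithm stops after $O(\varepsilon^{-4})$ iterations when the tolerance is $\varepsilon\in(0,1]$.

**Mathematics Subject Classification** 65K05 · 65H10 · 90C56

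## 1 Introduction

Let $B\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\vartheta:\mathbb R^n\to\mathbb R^n$ be monotone. The problem considered here is:

$$\text{solve }\ \vartheta(w)=0\ \text{ subject to }\ w\in B. \tag{1}$$

We write $Sol(B,\vartheta)$ for its set of solutions.

Many derivative-free methods for (1) descend from the scheme of Solodov and Svaiter [10], which Wang et al. [11] adapted to convex constraints. A line search finds a hyperplane separating the iterate from the solutions, and the iterate is moved towards that hyperplane. General frameworks for such methods were given by Gonçalves and Menezes [4] and by Ou and Li [9].

Abubakar et al. [1] combined this scheme with a modified Fletcher–Reeves (FR) direction and a line search of the kind used by Li and Li [8]. Their main result [1, Theorem 2.9] states that $\liminf_{k\to\infty}\|\vartheta(w_k)\|=0$ if $\vartheta$ is monotone and Lipschitz continuous and $Sol(B,\vartheta)\neq\emptyset$. Their line search test contains, as a factor, the norm of the residual at the trial point, and this factor enters their lower bound on the stepsize. They therefore bound the iterates, the residuals, the trial points, the trial residuals and the directions, and then argue by contradiction.

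Shorter arguments are known for related methods. For example, Jin et al. [6, Theorem 4.1] and Hamiss et al. [5, Theorem 1] bound the iterates and directions, extract convergent subsequences, and pass to the limit in the failed line search test. This route does not need Lipschitz continuity. The shortest argument known to us, and the closest to ours, is that of [5, Theorem 2]. It treats a line search in which the factor is clipped to a fixed interval, and it uses the upper end of that interval as a constant. To apply it to the algorithm of [1], one must again bound the residuals at the rejected trial points. For a test without the factor, Kimiaei et al. [7] obtain an $O(\varepsilon^{-2})$ iteration bound.

In this note, we show that none of these global bounds is needed. For a short step, the trial residual has norm at most $\frac54\|d_k\|$, where $d_k$ is the current direction. This restricts the stepsize to order $1/\|d_k\|$, which is not uniform in $k$. However, progress depends only on the *length* $\alpha_k\|d_k\|$ of the step, and there the factor $1/\|d_k\|$ cancels. Each iteration thus reduces the squared distance to a solution by at least an explicit function of the current residual, and the theorem follows by summation.

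The other ingredients are classical, and we prove them in full. The projection estimate goes back to [10], the orthogonal form of the direction is that of Cheng [3], and the analysis of backtracking by showing that all short steps are accepted goes back to Armijo [2].

Section 2 states the algorithm and contains the complete proof. Section 3 records some consequences and compares the proof with earlier ones, and Sect. 4 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\vartheta_k:=\vartheta(w_k)$. The point of $B$ nearest to $w$ is $P_B[w]$. We use the standard fact that $\|P_B[w]-y\|\le\|w-y\|$ for all $w\in\mathbb R^n$ and $y\in B$.

## 2 Algorithm and convergence analysis

The mapping $\vartheta$ is called

1. monotone if $(\vartheta(x)-\vartheta(y))^T(x-y)\ge0$ for all $x,y\in\mathbb R^n$;
2. $L$-Lipschitz continuous, where $L>0$, if $\|\vartheta(x)-\vartheta(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

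The search direction is $d_0:=-\vartheta_0$ and, for $k\ge1$:

$$d_k:=-\vartheta_k+\beta_k\left(d_{k-1}-\frac{\vartheta_k^Td_{k-1}}{\|\vartheta_k\|^2}\,\vartheta_k\right),\qquad \beta_k:=\frac{\|\vartheta_k\|^2}{\mu\|\vartheta_k\|\|d_{k-1}\|+\|\vartheta_{k-1}\|^2}. \tag{2}$$

This is the direction (8)–(10) of [1], with its last two terms grouped together.

**Algorithm 1: MFRDF [1]**

**Input.** A point $w_0\in B$ and parameters $\varpi>0$, $t>0$, $\eta\in(0,2)$, $\rho\in(0,1)$, $\mu>1$, $tol\ge0$. Start with $k=0$.

**Step 1.** Stop if $\|\vartheta_k\|\le tol$.

**Step 2.** Form $d_k$ as above.

**Step 3.** Let $\alpha_k$ be the first number $\alpha$ in the list $\varpi,\varpi\rho,\varpi\rho^2,\dots$ for which

$$-\vartheta(w_k+\alpha d_k)^Td_k\ge t\alpha\|\vartheta(w_k+\alpha d_k)\|\|d_k\|^2, \tag{3}$$

and put $\varphi_k:=w_k+\alpha_kd_k$.

**Step 4.** Stop if $\vartheta(\varphi_k)=0$. Otherwise, put

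$$w_{k+1}:=P_B\left[w_k-\eta\,\frac{\vartheta(\varphi_k)^T(w_k-\varphi_k)}{\|\vartheta(\varphi_k)\|^2}\,\vartheta(\varphi_k)\right]. \tag{4}$$

**Step 5.** Increase $k$ by one and return to Step 1.

We allow $tol=0$, the case in which statements about $k\to\infty$ are of interest. Step 1 ensures that the denominators in (2) are positive. The assumptions are those of [1].

**Condition 2.1** $B$ is a nonempty closed convex subset of $\mathbb R^n$.

**Condition 2.2** $\vartheta$ is monotone and $L$-Lipschitz continuous.

**Condition 2.3** $Sol(B,\vartheta)\ne\emptyset$.

**Lemma 2.4** *Suppose that $\vartheta$ is $L$-Lipschitz continuous, and put $c:=\min\{\varpi,\frac{\rho}{4L},\frac{\rho}{5t}\}$. Whenever Step 3 is reached, the line search terminates and*

$$\alpha_k\|d_k\|\ge c\,\min\{\|\vartheta_k\|,1\}. \tag{5}$$

*Proof* The bracket in (2) is the component of $d_{k-1}$ orthogonal to $\vartheta_k$. Hence $d_k+\vartheta_k$ is orthogonal to $\vartheta_k$, and its norm is at most $\beta_k\|d_{k-1}\|\le\|\vartheta_k\|$. For $k=0$, this vector is zero. By orthogonality and Pythagoras' theorem:

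$$-\vartheta_k^Td_k=\|\vartheta_k\|^2,\qquad \|\vartheta_k\|^2\le\|d_k\|^2\le2\|\vartheta_k\|^2. \tag{6}$$

Let $0<\alpha\le a_k:=\min\{\frac1{4L},\frac1{5t\|d_k\|}\}$ and $v:=\vartheta(w_k+\alpha d_k)$. Then $\|v-\vartheta_k\|\le\frac14\|d_k\|$. By (6), $\|v\|\le\frac54\|d_k\|$, and so $t\alpha\|v\|\le\frac14$. The Cauchy–Schwarz inequality and (6) now give:

$$-v^Td_k\ \ge\ \|\vartheta_k\|^2-\tfrac14\|d_k\|^2\ \ge\ \tfrac14\|d_k\|^2\ \ge\ t\alpha\|v\|\|d_k\|^2. \tag{7}$$

Thus every $\alpha\in(0,a_k]$ satisfies (3), and the search ends with $\alpha_k\ge\min\{\varpi,\rho a_k\}$. Multiplying by $\|d_k\|$ and using $\|d_k\|\ge\|\vartheta_k\|$ gives (5). $\square$

**Theorem 2.5** *Suppose that Conditions 2.1–2.3 hold, and let $\tilde w\in Sol(B,\vartheta)$. If Algorithm 1 generates $w_0,\dots,w_K$, then*

$$\sum_{k=0}^{K-1}\min\{\|\vartheta(w_k)\|,1\}^4\ \le\ C:=\frac{\|w_0-\tilde w\|^2}{\eta(2-\eta)t^2c^4}. \tag{8}$$

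*In particular, if the sequence $\{w_k\}$ is infinite, then $\lim_{k\to\infty}\|\vartheta(w_k)\|=0$.*

*Proof* Fix $k<K$. Put $u:=\vartheta(\varphi_k)/\|\vartheta(\varphi_k)\|$ and $h:=u^T(w_k-\varphi_k)=-\alpha_ku^Td_k$. Then (3) says that $h\ge t(\alpha_k\|d_k\|)^2$, and (4) says that $w_{k+1}=P_B[w_k-\eta hu]$. Monotonicity and $\vartheta(\tilde w)=0$ give $u^T(\varphi_k-\tilde w)\ge0$, that is, $u^T(w_k-\tilde w)\ge h$. Therefore:

$$\begin{aligned}\|w_{k+1}-\tilde w\|^2&\le\|w_k-\tilde w-\eta hu\|^2\\&\le\|w_k-\tilde w\|^2-2\eta h^2+\eta^2h^2\\&\le\|w_k-\tilde w\|^2-\eta(2-\eta)t^2(\alpha_k\|d_k\|)^4.\end{aligned} \tag{9}$$

Inserting (5) and summing over $k<K$ gives (8). The last assertion follows because the terms of a convergent series tend to zero. $\square$

Theorem 2.5 contains [1, Theorem 2.9], with a limit in place of the lower limit.

## 3 Consequences and comparison with earlier proofs

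The algorithm is unchanged, so we refer to [1] for numerical experiments. Nothing in this section is needed for Theorem 2.5.

**Corollary 3.1** *Suppose that Conditions 2.1–2.3 hold.*

1. *If $tol=\varepsilon\in(0,1]$, then Algorithm 1 stops after at most $C\varepsilon^{-4}$ updates (4).*
2. *If $\{w_k\}$ is infinite, then it converges to a point of $Sol(B,\vartheta)$.*

*Proof* In the first case, every term in (8) is at least $\varepsilon^4$. In the second, $\{w_k\}$ is bounded by (9), so it has a cluster point $w^*\in B$. By Theorem 2.5 and continuity, $\vartheta(w^*)=0$. By (9) with $\tilde w=w^*$, the sequence $\|w_k-w^*\|$ is nonincreasing, and hence it tends to zero. $\square$

A stop at Step 4 returns an exact zero of $\vartheta$, but, as in [1], the algorithm does not check that this zero lies in $B$. We do not claim that the exponent $4$ is optimal.

**Remark 3.2** Like the subsequence arguments of [5, 6], the proof extends to monotone mappings on $\mathbb R^n$ that are only continuous, though without the bound (8). Keep Conditions 2.1 and 2.3. Inequality (7) uses only (6), $\|v-\vartheta_k\|\le\frac14\|d_k\|$ and $\alpha\|d_k\|\le\frac1{5t}$. These hold for small $\alpha$, so the line search terminates, (9) holds, and the iterates stay in a ball.

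Given $\varepsilon>0$, uniform continuity on a larger closed ball provides $\delta\in(0,\frac1{5t}]$, independent of $k$, such that $\|\vartheta(y)-\vartheta_k\|\le\varepsilon/4$ whenever $\|y-w_k\|\le\delta$. If $\|\vartheta_k\|\ge\varepsilon$, then every positive $\alpha\le\delta/\|d_k\|$ satisfies (3), and so $\alpha_k\|d_k\|\ge\min\{\varpi\varepsilon,\rho\delta\}$. By (9), this happens for only finitely many $k$. Hence $\vartheta_k\to0$ along any infinite run.

Table 1 compares Sect. 2 with the original proof and with the two short proofs in [5]. All four use a descent property of the direction and an estimate of the form (9). The table lists what they use in addition.

**Table 1** Ingredients of the convergence proofs, in the present notation

| | [1, Thm. 2.9] | [5, Thm. 1] | [5, Thm. 2] | Theorem 2.5 |
|---|---|---|---|---|
| Line search | (3) | clipped | clipped | (3) |
| Lipschitz continuity | yes | no | yes | yes |
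| Sequences whose boundedness is used | $w_k$, $\vartheta_k$, $\varphi_k$, $\vartheta(\varphi_k)$, $d_k$ | $w_k$, $d_k$ | $d_k$ | none |
| Convergent subsequences | no | yes | no | no |
| Final step | contradiction | contradiction | cases on $\liminf\lVert d_k\rVert$ | summation |
| Stated conclusion | lower limit | lower limit | lower limit | limit and (8) |

**Remark 3.3** The last display in the proof of [1, Theorem 2.9] applies, at the rejected point $w_k+\rho^{-1}\alpha_kd_k$, a residual bound that was established at the accepted point $\varphi_k$. This is easily repaired by bounding one more sequence. The issue does not arise in Lemma 2.4, which never estimates $\vartheta$ at a rejected point.

## 4 Conclusion

For a monotone, Lipschitz continuous operator with a zero in the closed convex set $B$, the convergence of the FR-type algorithm of [1] follows from two facts about one iteration. The accepted step has length at least $c\min\{\|\vartheta(w_k)\|,1\}$, and the squared distance to a solution falls by at least a fixed multiple of the fourth power of that length. Comparing the trial residual with the current direction removes the boundedness analysis and the argument by contradiction, and it yields an explicit iteration bound.
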